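\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}

\title{Fixed-Feature Operator Learning for Lognormal Darcy Flow\\ on the Square and the Cube:\\ The Optimal $L^2$ Exponent and Exact Conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Darcy flow on the unit square or cube with a lognormal permeability. The Gaussian field may have any smoothness $s>0$ and any variance, but it must have a multilevel expansion that is compatible with reflection at the boundary. Whittle--Mat\'ern fields with Neumann conditions are the main example. We construct an operator network whose branch features are Hermite polynomials, selected in advance by an explicit determinant, and whose readout is one weighted least-squares solve. The $n$ training inputs are drawn from an explicit reweighting of the input law. For any prescribed $\gamma<(s+1)/d$, the root-mean-square $L^2$ error of the pressure is $O(n^{-\gamma})$ with probability tending to one, whereas the known theory of Hermite approximation gives the exponent $s/d$. Every predicted flux is exactly conservative. For nondegenerate fields and data, the exponent $(s+1)/d$ cannot be improved with respect to the number of linear input measurements, the number of branch or trunk features, or the number of training solutions whose span contains the predictions.
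\end{abstract}

\section{Introduction}\label{sec:intro}

An operator network encodes the coefficient of a PDE by finitely many numbers, evaluates branch functions of this code, and uses their values to combine trunk functions of space~\cite{LMK,Lu}. A standard test is Darcy flow with a lognormal permeability, with the pressure error measured in $L^2$ and averaged over the inputs~\cite{BHKS}. This paper determines the best exponent with which that error can decay.

Our starting point is the deterministic operator network (DetONet) of Lee and Lee~\cite{LL}, in which all features are fixed and only a linear readout is trained. They observe that the encoding error of the \emph{source} acts through a negative norm, which saves a factor $q^{-1/d}$ for a code of length $q$. For the \emph{permeability}, their estimate passes through $L^\infty$ and has no such gain. It also assumes that $\log\kappa$ is uniformly bounded, which excludes Gaussian fields, and they leave the convergence of the empirical readout open.

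The closest quantitative theory is that of Bachmayr, Cohen, DeVore, and Migliorati~\cite{BCDM,BCM}. For a Gaussian field of smoothness $s$ with a wavelet-type expansion, they prove that $M$ Hermite polynomials achieve every exponent below $s/d$ in the energy norm. We know of no better published exponent for the $L^2$ error in this setting. Rates for general operator surrogates are derived from holomorphy~\cite{HSZ,MMSZ}. For bounded parameters and noisy data, Hoang, Wang, and Zech~\cite{HWZ} show that such rates are essentially minimax over holomorphy classes, and they note that an improvement for Darcy flow has to use further structure.

The structure used here is spatial: fine-scale inputs that are far apart interact weakly. We work on $\Omega=(0,1)^d$ with $d\in\{2,3\}$, under Assumption~\ref{ass:field}, and obtain the following results for every $s>0$.
\begin{itemize}
\item \emph{One additional order from fixed features.} Let $0<\sigma<s$ and $\eps>0$. A code of length $O(h^{-d})$ and an explicit set of $O(h^{-d-\eps})$ Hermite features give root-mean-square pressure errors $O(h^{\sigma+1})$ in $L^2$ and $O(h^\sigma)$ in $H^1$ (Lemma~\ref{lem:count} and Theorem~\ref{thm:rate}). The feature set depends only on $h$, $\sigma$, and the positions and scales of the input modes.
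\item \emph{Linear training with exact conservation.} Weighted least squares attains these errors from $h^{-d-\eps}$ suitably sampled solutions, with probability tending to one (Theorem~\ref{thm:ls}). The predicted flux satisfies the mass balance exactly for every input (Proposition~\ref{prop:cons}).
\item \emph{Matching lower bounds.} For nondegenerate fields and data, any predictor that uses $m$ linear measurements of $\log\kappa$, or takes values in a space of dimension $m$, has $L^2$ error at least $cm^{-(s+1)/d}$ (Theorem~\ref{thm:lower}). This covers DeepONets of any depth, however they are trained.
\end{itemize}
For the planar covariance $(9-\Delta)^{-2}$ used in~\cite{BHKS}, we have $s=1$, and the exponent rises from $1/2$ to $1$. For $s=1/2$ and $d=3$, it rises from $1/6$ to $1/2$. In the plane it exceeds $1/2$ for every $s>0$.

The proof follows the recursion for parametric derivatives in~\cite{BCDM}, but measures each derivative with its own spatial weight. The main difficulty is that a weighted elliptic estimate is applied once per derivative. Its constant therefore has to be deterministic, although the contrast of $\kappa$ is unbounded. We achieve this by normalizing the weights at a random length scale below which $\log\kappa$ is nearly affine. The randomness then enters only once, through a low-rank perturbation of a determinant. Three ideas are borrowed from other areas: the use of weighted $L^2$ bounds in place of $L^p$ bounds~\cite{RdF}, the summation over trees in cluster expansions~\cite{KP}, and the Lipschitz minimal radius of stochastic homogenization~\cite{GNO}.

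Section~\ref{sec:net} defines the network, and Section~\ref{sec:analysis} estimates its size and error. Training and conservation are treated in Section~\ref{sec:train}, and lower bounds in Section~\ref{sec:lower}.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Multi-indices are finitely supported, and $S(\nu)$ is the support of $\nu$. The constants $C$ and $c$ are deterministic. They may depend on the data, on the field, and on fixed exponents, but not on the resolution, the sample size, or any multi-index.

\section{A fixed-feature operator network}\label{sec:net}

We first specify the inputs and the operator. We then define the features and split the error into an encoding part and a branch part.

\subsection{Operator learning with lognormal inputs}
Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. Let $\Gamma_D$ be a nonempty union of faces and $\Gamma_N$ the remaining boundary. For fixed $f\in L^\infty(\Omega)$, $p_D\in H^1(\Omega)$, and $j_N\in L^2(\Gamma_N)$, the pressure $p$ and the flux $\bu$ solve
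\begin{equation}\label{eq:darcy}
\bu=-\kappa\nabla p,\quad \nabla\cdot\bu=f\ \text{ in }\Omega,\qquad p=p_D\ \text{ on }\Gamma_D,\qquad \bu\cdot\mathbf n=j_N\ \text{ on }\Gamma_N .
\end{equation}
The space of $H^1$ functions that vanish on $\Gamma_D$ is denoted by $H^1_D$. The permeability is
\[
\kappa=e^{a},\qquad a=a_0+\sum_{\ell\in\mathcal I}y_\ell\psi_\ell ,
\]
where $a_0$ is H\"older continuous on $\overline\Omega$ and the $y_\ell$ are independent standard normal variables. Each index has a center $x_\ell\in\overline\Omega$ and a scale $h_\ell\in\{1,\frac12,\frac14,\dots\}$, and we put $\delta_\ell(x):=h_\ell+|x-x_\ell|$.

\begin{assumption}[Multilevel field of smoothness $s$]\label{ass:field}
There are $s>0$ and $A\ge1$ such that:
\begin{itemize}
\item[(i)] for each $j$, every ball of radius $2^{-j}$ contains the centers of at most $A$ indices of scale $2^{-j}$;
\item[(ii)] $\psi_\ell\in C^2(\overline\Omega)$ has zero normal derivative on every face, and
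\[
|D^i\psi_\ell(x)|\le A\,h_\ell^{s-i}\big(h_\ell/\delta_\ell(x)\big)^{d+2},\qquad i=0,1,2 .
\]
\end{itemize}
\end{assumption}

For the lower bounds only, we also need the field to be \emph{nondegenerate}. This means that, for all large $j$, every ball of radius $A2^{-j}$ contained in $\Omega$ contains a center $x_\ell$ with $h_\ell=2^{-j}$ and $|\psi_\ell(x_\ell)|\ge h_\ell^s/A$.

\begin{example}[Whittle--Mat\'ern fields]\label{ex:matern}
Consider the covariance $\mathcal C=\varsigma^2(\vartheta^2-\Delta)^{-s-d/2}$, where $\Delta$ is the Neumann Laplacian and $s,\varsigma,\vartheta>0$. We fold the wavelet construction of~\cite{BCM}. Take the tensor-product Meyer basis of $L^2(\R^d/2\mathbb Z^d)$, generated by an even Schwartz scaling function and a Schwartz wavelet symmetric about $\frac12$. The reflections $x_i\mapsto-x_i$ permute this basis. The normalized sums over their orbits therefore form an orthonormal basis $\{\zeta_\ell\}$ of $L^2(\Omega)$, and $\psi_\ell:=\mathcal C^{1/2}\zeta_\ell$ gives a field with covariance $\mathcal C$.

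Apart from the constant mode, $h_\ell^{-s}\psi_\ell$ is a sum of reflected and periodic copies of a profile $\Phi_\ell((x-x_\ell)/h_\ell)$. The rescaled symbol of $\mathcal C^{1/2}$ is smooth on the frequency annulus of the wavelets, uniformly in the scale. Hence the profiles form a bounded subset of the Schwartz space, and Assumption~\ref{ass:field} holds. As $h_\ell\to0$, the profiles converge to finitely many nonzero functions. After interior centers are shifted by $O(h_\ell)$, the field is nondegenerate. Finally, $y_\ell=(a-a_0,\mathcal C^{-1/2}\zeta_\ell)$ is a linear combination of the cosine coefficients of $a-a_0$ with frequencies $O(1/h_\ell)$.
\end{example}

For a finite set $S\subset\mathcal I$, let $\pi_S:=\prod_{\ell\in S}h_\ell$ and $h_S:=\min_{\ell\in S}h_\ell$, both equal to one if $S=\emptyset$. For all $\eps,K>0$, we have
\begin{equation}\label{eq:basic}
\sup_{x\in\overline\Omega}\sum_{\ell}h_\ell^\eps\Big(\frac{h_\ell}{\delta_\ell(x)}\Big)^d<\infty,\qquad\qquad \sup_S K^{|S|}\pi_S^\eps<\infty .
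\end{equation}
Indeed, the scale $2^{-j}$ contributes at most $C(1+j)2^{-j\eps}$ to the sum, and only finitely many indices satisfy $Kh_\ell^\eps>1$.

The operator to be learned is $\G(y):=(p,\bu)\in H^1(\Omega)\times L^2(\Omega)^d$. For $0<h\le1$, we measure errors in the Hilbert norm
\[
\|(v,\mathbf v)\|_h^2:=\|v\|^2+\|\mathbf v\|_{-1}^2+h^2\big(\|\nabla v\|^2+\|\mathbf v\|^2\big),
\]
where $\|\cdot\|_{-1}$ is the dual norm of $H^1(\Omega)^d$.

\subsection{The features}
Let $D_{\ell m}:=h_\ell+h_m+|x_\ell-x_m|$. For a finite set $S$ and $\alpha>0$, let $\mathcal L^\alpha_S$ be the symmetric matrix with the quadratic form
\[
\mathbf c^\top\mathcal L_S^\alpha\mathbf c=\sum_{\{\ell,m\}\subset S}D_{\ell m}^{-\alpha}(c_\ell-c_m)^2 .
\]
Fix $0<\sigma<s$ and $r:=\lceil2\sigma+2\rceil$. The \emph{score} of a multi-index $\nu$ with support $S$ is
\begin{equation}\label{eq:score}
w_\nu:=\beta_S\,\pi_S^\sigma\prod_{\ell\in S}\nu_\ell^{-r},\qquad \beta_S:=\pi_S\,\det\big(I+\mathcal L_S^d\big)^{1/d},
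\end{equation}
with $w_0=\beta_\emptyset=1$. For two modes of scale $h$, the factor $\beta_S$ is of order $h$ if they are adjacent and of order $h^2$ if they are at distance of order one.

Given a resolution $0<h\le1$, the code is $z:=(y_\ell)_{\ell\in\mathcal I_h}$ with $\mathcal I_h:=\{\ell:h_\ell\ge h\}$. Its length is $q\le Ch^{-d}$. Let $P_\nu$ be the orthonormal tensor-product Hermite polynomials, and set
\[
\Lambda_h:=\{\nu:\ S(\nu)\subset\mathcal I_h,\ w_\nu\ge h^{\sigma+1}\},\qquad M:=|\Lambda_h| .
\]
Note that $0\in\Lambda_h$. The network is
\begin{equation}\label{eq:net}
F(z)=\sum_{\nu\in\Lambda_h}P_\nu(z)\,F_\nu,\qquad F_\nu\in H^1(\Omega)\times L^2(\Omega)^d .
\end{equation}
The $P_\nu$ form the fixed branch, and the functions $F_\nu$ are the linear readout.

\subsection{Error decomposition}
Let $\G_\nu:=\E[\G P_\nu]$ and $\Pi_h\G:=\sum_{\nu\in\Lambda_h}\G_\nu P_\nu$. The square integrability of $\G$ follows from Lemma~\ref{lem:radius} below. By Parseval's identity,
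\begin{equation}\label{eq:split}
\E\|\G-\Pi_h\G\|_h^2=\sum_{S(\nu)\not\subset\mathcal I_h}\|\G_\nu\|_h^2\ +\sum_{S(\nu)\subset\mathcal I_h,\ w_\nu<h^{\sigma+1}}\|\G_\nu\|_h^2 .
\end{equation}
The first sum is the squared error of the conditional mean $\E[\G\,|\,z]$. It is the mean-square counterpart of the encoding floor in~\cite{LL}. The second sum is the squared branch error.

\section{Error analysis}\label{sec:analysis}

Assumption~\ref{ass:field} is in force from now on. We count the features, construct the random length scale and the spatial weights, and then bound both sums in~\eqref{eq:split}.

We use Kirchhoff's matrix-tree theorem in the following form. Add a root $o$ to $S$, and choose numbers $D_{\ell o}>0$. Then
\begin{equation}\label{eq:tree}
\pi_S^\alpha\,\det\big(\operatorname{diag}(D_{\ell o}^{-\alpha})+\mathcal L_S^\alpha\big)=\sum_T\prod_{\ell\in S}\Big(\frac{h_\ell}{D_{\ell,T(\ell)}}\Big)^\alpha ,
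\end{equation}
where $T$ runs over the spanning trees of the complete graph on $S\cup\{o\}$, and $T(\ell)$ is the parent of $\ell$.

\subsection{Number of features}

\begin{lemma}[Size of the branch]\label{lem:count}
For every $\eps>0$,
\[
M\le\sum_{\nu\in\Lambda_h}\prod_\ell(\nu_\ell+1)^2\le C_\eps h^{-d-\eps}.
\]
\end{lemma}

\begin{proof}
We may assume $\eps<\sigma d$. Put $k(\ell,m):=(h_\ell/D_{\ell m})^d$ and $k(\ell,o):=h_\ell^d$. Since $D_{\ell m}\ge\delta_\ell(x_m)$, \eqref{eq:basic} allows us to choose $c>0$ such that $\theta_\ell:=ch_\ell^{\eps/2}$ satisfies $\sum_\ell\theta_\ell k(\ell,m)\le1/e$ for every $m\in\mathcal I\cup\{o\}$.

Give a finite rooted tree the weight $\prod\theta_\ell k(\ell,T(\ell))$, where the product runs over its nonroot vertices. Let $N_j(m)$ be the total weight of the trees with root $m$, other vertices in $\mathcal I$, and depth at most $j$. Then $N_0=1$, and decomposition at the root gives
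\[
N_{j+1}(m)\le\prod_\ell\big(1+\theta_\ell k(\ell,m)N_j(\ell)\big).
\]
By induction, $N_j\le e$ for all $j$. Formula~\eqref{eq:tree} with $\alpha=d$ and $D_{\ell o}=1$ now gives $\sum_S\beta_S^d\prod_{\ell\in S}\theta_\ell\le e$. With~\eqref{eq:basic}, we obtain for every $K>0$
\begin{equation}\label{eq:twosums}
\sum_SK^{|S|}\beta_S^d\pi_S^\eps<\infty,\qquad \sum_SK^{|S|}\pi_S^{d+\eps}=\prod_\ell(1+Kh_\ell^{d+\eps})<\infty .
\end{equation}

Let $t:=(d+\eps)/(\sigma+1)<d$. Since $rt>4$, the number $K:=\sum_{j\ge1}(j+1)^2j^{-rt}$ is finite. Moreover,
\[
\sum_\nu w_\nu^t\prod_\ell(\nu_\ell+1)^2=\sum_SK^{|S|}\big(\beta_S^d\pi_S^\eps\big)^{t/d}\big(\pi_S^{d+\eps}\big)^{1-t/d},
\]
which is finite by~\eqref{eq:twosums} and H\"older's inequality. On $\Lambda_h$ we have $w_\nu^t\ge h^{d+\eps}$, and the claim follows.
\end{proof}

\subsection{A random length scale}
Call an index \emph{exceptional} if $|y_\ell|>h_\ell^{-s/2}$. By the Borel--Cantelli lemma, the set $\mathcal E$ of exceptional indices is almost surely finite, and we consider only such $y$. For a constant $0<c_0\le1/100$, define
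\begin{equation}\label{eq:R}
R(x):=c_0\min\Big\{1,\ \min_{\ell\in\mathcal E}|y_\ell|^{-1/2}\delta_\ell(x)\Big\},\qquad X:=1+\sum_{\ell\in\mathcal E}|y_\ell|^{7/4}.
\end{equation}
Since $|y_\ell|>1$ on $\mathcal E$, the function $R$ is $c_0$-Lipschitz. We extend $a$ to $[-1,2]^d$ by even reflection.

\begin{lemma}[Length scale]\label{lem:radius}
For every $\eps_0>0$, there is a deterministic $c_0$ with the following properties.
\begin{itemize}
\item[(a)] For every $x\in\overline\Omega$, the function $a$ differs by at most $\eps_0$ from an affine function on the cube $x+[-2R(x),2R(x)]^d$.
\item[(b)] $\|a\|_{L^\infty}+\int_\Omega R^{-d}\log(2/R)\,dx\le CX$, and $\E e^{KX}<\infty$ for every $K>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $a=a'+a''$ with $a'':=\sum_{\ell\in\mathcal E}y_\ell\psi_\ell$. By Assumption~\ref{ass:field}, the terms of scale $2^{-j}$ in $a'$ sum to a function bounded by $C2^{-js/2}$, with gradient bounded by $C2^{j(1-s/2)}$. Hence $a'$ has a deterministic bound in a H\"older space, and its oscillation on the cubes in (a) is at most $\eps_0/2$ if $c_0$ is small.

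The even extension of $a''$ is of class $C^2$, because the normal derivatives vanish. Since $R^2|y_\ell|\le c_0^2\delta_\ell^2$ on $\mathcal E$, we have on $\overline\Omega$
\[
R^2|D^2a''|\le Ac_0^2\sum_\ell h_\ell^s(h_\ell/\delta_\ell)^d\le Cc_0^2 .
\]
The even extension of $R$ varies by less than a factor of two on each cube in (a). Taylor's formula thus proves (a) for small $c_0$.

The same splitting gives $\|a\|_{L^\infty}\le CX$. For $\ell\in\mathcal E$, we have $1/h_\ell<|y_\ell|^{2/s}$ and $\int_\Omega\delta_\ell^{-d}\le C\log(2/h_\ell)$. Bounding a maximum by a sum, we find
\[
\int_\Omega R^{-d}\log(2/R)\,dx\le C+C\sum_{\ell\in\mathcal E}|y_\ell|^{d/2}\log^2(2|y_\ell|)\le CX,
\]
where the last step uses $d\le3$. Finally, independence and the Gaussian tail give
\[
\E e^{KX}\le e^K\prod_\ell\big(1+C_K\exp(-h_\ell^{-s}/4)\big)<\infty .\qedhere
\]
\end{proof}

The affine approximation in (a) matters. If we required $a$ to be nearly constant, the power $|y_\ell|^{d/2}$ would become $|y_\ell|^d$, which does not have all exponential moments.

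\subsection{Spatial weights}
Fix $\sigma<\sigma_1<s$. Choose $\alpha\in(d-1,d)$ with $1-\alpha/d<\sigma_1-\sigma$, and then $\tau>1$ with $\alpha\tau<d$. From now on, the root represents the length scale:
\[
\delta_o(x):=R(x),\qquad D_{\ell o}:=h_\ell+R(x_\ell).
\]
Let $\Theta_S$ be the common value of the two sides of~\eqref{eq:tree} for this choice, with $\Theta_\emptyset=1$. Define on $\overline\Omega$
\[
W_S:=\sum_{m\in S\cup\{o\}}\delta_m^{-\alpha},\qquad \overline W_S:=R^{-\alpha}+\sum_{m\in S}(R+\delta_m)^{-\alpha},
\]
\[
Z_S:=W_S/\overline W_S\ge1,\qquad V_S:=(\Theta_SZ_S)^{2/d}.
\]
Thus $Z_S$ is $W_S$ normalized by its local average at the scale $R$, and $V_\emptyset=1$. Each $V_S$ is bounded above and below by positive numbers.

\begin{lemma}[Growth and size of the weights]\label{lem:weights}
For every finite set $S$ and every $\ell\notin S$,
\begin{equation}\label{eq:insert}
V_S^{1/2}\le 4\,(\delta_\ell/h_\ell)\,V_{S\cup\{\ell\}}^{1/2}\qquad\text{on }\Omega .
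\end{equation}
Moreover,
\begin{equation}\label{eq:size}
\|V_S^{1/2}\|_{L^{\tau d}}+h_S\|V_S^{1/2}\|_{L^\infty}\le e^{CX}C^{|S|}\beta_S\,\pi_S^{\alpha/d-1}.
\end{equation}
\end{lemma}

\begin{proof}
Keeping in~\eqref{eq:tree} only the trees in which $\ell$ is a leaf gives
\[
\Theta_{S\cup\{\ell\}}\ge\Theta_S\sum_{m\in S\cup\{o\}}(h_\ell/D_{\ell m})^\alpha .
\]
At each point and for each $m\in S\cup\{o\}$, we have $D_{\ell m}\le\delta_\ell+\delta_m\le2\max(\delta_\ell,\delta_m)$ and $W_{S\cup\{\ell\}}\ge\min(\delta_\ell,\delta_m)^{-\alpha}$. Therefore
\[
\Theta_{S\cup\{\ell\}}W_{S\cup\{\ell\}}\ge\Theta_S\sum_{m\in S\cup\{o\}}\Big(\frac{h_\ell}{2\delta_\ell\delta_m}\Big)^\alpha=\Big(\frac{h_\ell}{2\delta_\ell}\Big)^\alpha\Theta_SW_S .
\]
Together with $\overline W_{S\cup\{\ell\}}\le2\overline W_S$, this proves~\eqref{eq:insert}.

Next we compare $\Theta_S$ with the deterministic quantity $\beta_S$. Assign to each $\ell\in S$ a closed dyadic cube $Q\subset\overline\Omega$ that contains $x_\ell$ and has side length $l_Q\in(D_{\ell o}/4,D_{\ell o}/2]$. Let $S_Q$ be the set of indices assigned to $Q$. For each cube that occurs, choose one $m_Q\in S_Q$. We have $D_{\ell m_Q}\le10\,l_Q$ for $\ell\in S_Q$, and hence
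\[
\sum_{\ell\in S_Q}D_{\ell o}^{-\alpha}c_\ell^2\le C\sum_{\ell\in S_Q}D_{\ell m_Q}^{-\alpha}(c_\ell-c_{m_Q})^2+2|S_Q|\,l_Q^{-\alpha}c_{m_Q}^2 .
\]
Also $\mathcal L^\alpha_S\le4\mathcal L_S^d$, because $D_{\ell m}\le4$. With the unit vectors $\mathbf e_m$, it follows that
\[
\operatorname{diag}(D_{\ell o}^{-\alpha})+\mathcal L_S^\alpha\le C\Big(I+\mathcal L_S^d+\sum_Q|S_Q|\,l_Q^{-\alpha}\,\mathbf e_{m_Q}\mathbf e_{m_Q}^\top\Big)
\]
in the sense of quadratic forms. Adding $\lambda\mathbf e_m\mathbf e_m^\top$, with $\lambda\ge0$, to a matrix that is at least $I$ multiplies its determinant by at most $1+\lambda$. Since $1+|S_Q|l_Q^{-\alpha}\le2^{|S_Q|}l_Q^{-\alpha}$, we obtain
\[
\Theta_S\le C^{|S|}\beta_S^d\,\pi_S^{\alpha-d}\prod_Ql_Q^{-\alpha}.
\]
On each cube that occurs, $R\le5\,l_Q$. Summing a geometric series over the dyadic sizes and using Lemma~\ref{lem:radius}(b), we get
\[
\sum_Q\log\frac1{l_Q}=\int_\Omega\sum_{Q\ni x}l_Q^{-d}\log\frac1{l_Q}\,dx\le C\int_\Omega R^{-d}\log\frac2R\,dx\le CX .
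\]
Thus $\Theta_S\le e^{CX}C^{|S|}\beta_S^d\pi_S^{\alpha-d}$.

Finally, $\overline W_S\ge R^{-\alpha}\ge1$ implies $Z_S\le1+\sum_{m\in S}\delta_m^{-\alpha}$. Hence $\|Z_S\|_{L^\tau}\le C(1+|S|)$ and $\|Z_S\|_{L^\infty}\le(1+|S|)h_S^{-d}$, which gives~\eqref{eq:size}.
\end{proof}

For $\mathbf g\in L^2(\Omega)^d$, let $\mathcal T\mathbf g:=\nabla v$, where $v\in H^1_D$ solves $(\kappa\nabla v,\nabla\phi)=(\kappa\mathbf g,\nabla\phi)$ for all $\phi\in H^1_D$.

\begin{lemma}[Weighted stability]\label{lem:stab}
There are $\eps_0>0$ and $C_0\ge1$, depending only on $d$, $\alpha$, and $\tau$, such that with the corresponding $c_0$ of Lemma~\ref{lem:radius},
\[
\int_\Omega\frac{\kappa\,|\mathcal T\mathbf g|^2}{V_S}\,dx\le C_0^2\int_\Omega\frac{\kappa\,|\mathbf g|^2}{V_S}\,dx\qquad\text{for all finite $S$ and all }\mathbf g\in L^2(\Omega)^d .
\]
\end{lemma}

The proof is in Appendix~\ref{app:stab}. We fix this value of $c_0$. The essential point is that $C_0$ depends neither on $S$ nor on $y$.

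\subsection{Approximation rate}

\begin{proposition}[Parametric derivatives]\label{prop:deriv}
For every $K\ge1$,
\[
\sum_{\mu:\ \max_\ell\mu_\ell\le2r}\frac{K^{|S(\mu)|}}{\beta_{S(\mu)}^2\,\pi_{S(\mu)}^{2\sigma}}\ \E\|\partial^\mu\G\|_{h_{S(\mu)}}^2<\infty .
\]
\end{proposition}

\begin{proof}
The solution is smooth in any finite group of coordinates of $y$. Put
\[
t_\mu:=\frac{\partial^\mu p}{\mu!},\qquad \mathbf g_\mu:=\sum_{0\ne\xi\le\mu}\frac{\psi^\xi}{\xi!}\nabla t_{\mu-\xi},\qquad\psi^\xi:=\prod_\ell\psi_\ell^{\xi_\ell}.
\]
For $\mu\ne0$, differentiation of the weak form of~\eqref{eq:darcy} gives
\[
t_\mu\in H^1_D,\qquad \nabla t_\mu=-\mathcal T\mathbf g_\mu,\qquad \partial^\mu\bu/\mu!=-\kappa(\nabla t_\mu+\mathbf g_\mu).
\]
Let $\varrho_\ell:=c_1h_\ell^{-\sigma_1}$ and $b_\ell:=4\varrho_\ell|\psi_\ell|\delta_\ell/h_\ell$. By Assumption~\ref{ass:field} and~\eqref{eq:basic}, we can choose a deterministic $c_1\in(0,1]$ such that
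\begin{equation}\label{eq:small}
\sum_{\xi\ne0}\frac{b^\xi}{\xi!}=\exp\Big(\sum_\ell b_\ell\Big)-1\le\frac1{2C_0}\qquad\text{on }\Omega .
\end{equation}
Define
\[
U_\mu:=\varrho^\mu(\kappa/V_{S(\mu)})^{1/2}|\nabla t_\mu|,\qquad G_\mu:=\varrho^\mu(\kappa/V_{S(\mu)})^{1/2}|\mathbf g_\mu| .
\]
Since $S(\mu)\setminus S(\mu-\xi)\subset S(\xi)$, repeated use of~\eqref{eq:insert} gives
\[
G_\mu\le\sum_{0\ne\xi\le\mu}\frac{b^\xi}{\xi!}\,U_{\mu-\xi}\qquad\text{on }\Omega .
\]
Let $\mathcal F$ be a finite downward closed set of multi-indices. Young's convolution inequality at each point and~\eqref{eq:small} yield $\sum_{\mathcal F}\|G_\mu\|^2\le(2C_0)^{-2}\sum_{\mathcal F}\|U_\mu\|^2$. On the other hand, Lemma~\ref{lem:stab} gives $\|U_\mu\|\le C_0\|G_\mu\|$ for $\mu\neq0$. Hence $\sum_{\mathcal F}\|U_\mu\|^2\le\frac43\|U_0\|^2$. Letting $\mathcal F$ increase and using the energy estimate for~\eqref{eq:darcy}, we obtain
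\begin{equation}\label{eq:energy}
\sum_\mu\big(\|U_\mu\|^2+\|G_\mu\|^2\big)\le2\|\kappa^{1/2}\nabla p\|^2\le e^{CX}.
\end{equation}

It remains to remove the weights. Let $1/\rho:=1/2+1/(\tau d)$, so that $\rho>2d/(d+2)$. The Sobolev and Poincar\'e inequalities give $\|v\|\le C\|\nabla v\|_{L^\rho}$ on $H^1_D$ and $\|\mathbf v\|_{-1}\le C\|\mathbf v\|_{L^\rho}$. By H\"older's inequality,
\[
\|\mathbf v\|_{L^\rho}+h_S\|\mathbf v\|\le\big(\|V_S^{1/2}\|_{L^{\tau d}}+h_S\|V_S^{1/2}\|_{L^\infty}\big)\|V_S^{-1/2}\mathbf v\| .
\]
Let $\mu\ne0$ have support $S$ and entries at most $2r$. Then $\mu!\,\varrho^{-\mu}\le C^{|S|}\pi_S^{\sigma_1}$. Using~\eqref{eq:size} and $\kappa^{\pm1}\le e^{CX}$, we conclude that
\[
\|\partial^\mu\G\|_{h_S}\le e^{CX}C^{|S|}\beta_S\,\pi_S^{\sigma_1+\alpha/d-1}\big(\|U_\mu\|+\|G_\mu\|\big).
\]
Since $\sigma_1+\alpha/d-1>\sigma$, the second bound in~\eqref{eq:basic} absorbs $C^{|S|}$ and $K^{|S|}$. For $\mu=0$, we have $\|\G\|_1\le e^{CX}$. Summing with~\eqref{eq:energy} and taking expectations with Lemma~\ref{lem:radius}(b) proves the assertion.
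\end{proof}

\begin{theorem}[Approximation rate]\label{thm:rate}
Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, let Assumption~\ref{ass:field} hold, and let $0<\sigma<s$. Then, for all $0<h\le1$,
\[
\big(\E\|\G-\Pi_h\G\|_h^2\big)^{1/2}\le Ch^{\sigma+1}.
\]
\end{theorem}

\begin{proof}
Each derivative of $\G$ grows at most exponentially in any finite group of coordinates and is square integrable. As in~\cite{BCDM}, Gaussian integration by parts and Parseval's identity therefore give
\begin{equation}\label{eq:hermite}
\E\|\partial^\mu\G\|_{h'}^2=\sum_{\nu\ge\mu}\frac{\nu!}{(\nu-\mu)!}\|\G_\nu\|_{h'}^2,\qquad 0<h'\le1 .
\end{equation}
Associate with $\nu$ the multi-index $\mu$ with entries $\mu_\ell=\min(\nu_\ell,2r)$. It has the same support, and
\[
\frac{\nu!}{(\nu-\mu)!}\ge\prod_{\ell\in S(\nu)}\Big(\frac{\nu_\ell}{2r}\Big)^{2r}.
\]
Proposition~\ref{prop:deriv} with $K=(2r)^{2r}$ then shows that
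\[
\sum_\nu w_\nu^{-2}\|\G_\nu\|_{h_{S(\nu)}}^2<\infty .
\]
If $S(\nu)\subset\mathcal I_h$, then $\|\cdot\|_h\le\|\cdot\|_{h_{S(\nu)}}$. Hence the second sum in~\eqref{eq:split} is at most $Ch^{2\sigma+2}$.

For the first sum, we use~\eqref{eq:hermite} for first derivatives, together with $\|\cdot\|_h\le(h/h_\ell)\|\cdot\|_{h_\ell}$ for $h_\ell<h$:
\[
\sum_{S(\nu)\not\subset\mathcal I_h}\|\G_\nu\|_h^2\le\sum_{h_\ell<h}\E\|\partial_\ell\G\|_h^2\le h^{2\sigma+2}\sum_\ell h_\ell^{-2\sigma-2}\,\E\|\partial_\ell\G\|_{h_\ell}^2 .
\]
The last series converges by Proposition~\ref{prop:deriv}, since $\beta_{\{\ell\}}=h_\ell$.
\end{proof}

\section{Least-squares training and local conservation}\label{sec:train}

We now replace the projection $\Pi_h\G$ by a readout computed from finitely many solutions.

\subsection{The empirical readout}
We use the sampling rule of Cohen and Migliorati~\cite{CM}. Let $P:=(P_\nu)_{\nu\in\Lambda_h}$ and $\omega:=M/|P|^2$. Draw $y^1,\dots,y^n$ independently from the law with density $1/\omega$ with respect to the input law. To draw one sample, choose $\nu\in\Lambda_h$ uniformly and multiply the Gaussian density of each $y_\ell$ by the square of the normalized Hermite polynomial of degree $\nu_\ell$. The coordinates outside the code remain standard normal.

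Let $\mathsf G:=\frac1n\sum_i\omega(y^i)P(y^i)P(y^i)^\top$. If $\mathsf G$ is invertible, the network~\eqref{eq:net} that minimizes $\sum_i\omega(y^i)\|\G(y^i)-F(z^i)\|_h^2$ is
\begin{equation}\label{eq:ls}
\widehat\G(z)=(\widehat p,\widehat\bu)=\sum_{i=1}^n\lambda_i(z)\,\G(y^i),\qquad \lambda_i(z):=\frac{\omega(y^i)}n\,P(z)^\top\mathsf G^{-1}P(y^i).
\end{equation}

\begin{theorem}[Learning rate]\label{thm:ls}
Under the hypotheses of Theorem~\ref{thm:rate}, with probability at least $1-Me^{-n/(8M)}-4M/n$ over the training inputs, $\mathsf G$ is invertible and
\begin{align*}
\E\big[\|p-\widehat p\|^2+\|\bu-\widehat\bu\|_{-1}^2\big]^{1/2}&\le Ch^{\sigma+1},\\
\E\big[\|\nabla(p-\widehat p)\|^2+\|\bu-\widehat\bu\|^2\big]^{1/2}&\le Ch^{\sigma}.
\end{align*}
Here the expectation is over a new input from the original Gaussian law. In particular, for every $\gamma<(s+1)/d$, one can choose $\sigma$ and $h=h(n)$ so that the first error is at most $Cn^{-\gamma}$ with probability tending to one, while $q+M\le Cn$.
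\end{theorem}

\begin{proof}
The argument is that of~\cite{CM}, with values in a Hilbert space. The matrix $\mathsf G$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm $M/n$. By the matrix Chernoff inequality~\cite{Tropp}, $\mathsf G\ge I/2$ except with probability at most $Me^{-n/(8M)}$.

Let $\mathcal R:=\G-\Pi_h\G$, $\eta^2:=\E\|\mathcal R\|_h^2$, and $\mathcal R_\nu:=\frac1n\sum_i\omega(y^i)P_\nu(y^i)\mathcal R(y^i)$ for $\nu\in\Lambda_h$. The summands of $\mathcal R_\nu$ are independent and have mean zero. Since $\omega|P|^2=M$, the sum $\sum_\nu\|\mathcal R_\nu\|_h^2$ has expectation at most $M\eta^2/n$. By Markov's inequality, it exceeds $\eta^2/4$ with probability at most $4M/n$.

The Hermite coefficients of $\widehat\G-\Pi_h\G$ are $\mathsf G^{-1}(\mathcal R_\nu)_\nu$. Outside the two exceptional events, orthogonality therefore gives $\E\|\G-\widehat\G\|_h^2\le2\eta^2$, and Theorem~\ref{thm:rate} applies.

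For the last assertion, choose $\sigma<s$ and $\eps>0$ with $(\sigma+1)/(d+\eps)\ge\gamma$, and let $h:=n^{-1/(d+\eps)}$. Lemma~\ref{lem:count} with $\eps/2$ gives $M/n\le Ch^{\eps/2}$.
\end{proof}

\subsection{Local conservation}
In~\cite{LL}, conservation is enforced by a correction layer that reads the full permeability. When the flux is itself an output, it follows from the linearity of the readout.

\begin{proposition}[Exact conservation]\label{prop:cons}
If $\mathsf G$ is invertible, then for every code $z$ the prediction~\eqref{eq:ls} satisfies $\nabla\cdot\widehat\bu=f$ in $\Omega$, $\widehat\bu\cdot\mathbf n=j_N$ on $\Gamma_N$, and $\widehat p=p_D$ on $\Gamma_D$. In particular, the mass balance holds on every Lipschitz control volume.
\end{proposition}

\begin{proof}
Since $0\in\Lambda_h$, least squares reproduces constants, so $\sum_i\lambda_i(z)=1$. The three conditions are affine and hold for every training solution.
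\end{proof}

The constitutive law $\widehat\bu=-\kappa\nabla\widehat p$ is not enforced exactly.

\begin{remark}[Realization by $\mathrm{ReLU}^k$ neurons]
The identity
\[
|\mu|!\,z^\mu=\sum_{\xi\le\mu}(-1)^{|\mu-\xi|}\binom\mu\xi(\xi\cdot z)^{|\mu|}
\]
writes $P_\nu$ as a sum of $\prod_\ell(\nu_\ell+1)$ ridge polynomials of degree at most $k=|\nu|$. Each of them is a combination of $2(k+1)$ $\mathrm{ReLU}^k$ neurons. By Lemma~\ref{lem:count}, the branch is thus a shallow network with $O(h^{-d-\eps})$ fixed neurons. In contrast to~\cite{LL}, their powers vary and grow as $h\to0$, and their parameters are not quasi-uniform.

The trunk of~\cite{LL} can be retained for the pressure if $\E\|p\|_{H^{1+\sigma}}^2<\infty$ and $1+\sigma\le(d+2k+1)/2$. Indeed, $N$ quasi-uniform $\mathrm{ReLU}^k$ neurons then approximate $p$ in $L^2$ with error at most $CN^{-(1+\sigma)/d}\|p\|_{H^{1+\sigma}}$~\cite[Theorem~2.2]{LMX}. Projecting $\widehat p$ in $L^2$ onto $N\simeq h^{-d}$ such neurons preserves its $L^2$ error bound.
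\end{remark}

\section{Lower bounds}\label{sec:lower}

The error of a DeepONet is bounded below by the tail of the covariance spectrum of its target~\cite{LMK}. The next theorem quantifies this obstruction for Darcy flow and shows that linear encoders obey the same bound.

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
Let Assumption~\ref{ass:field} hold with a nondegenerate field, and suppose that the pressure for $\kappa=e^{a_0}$ is not constant. Let $t\in\{0,1\}$ and $m\ge1$. Let $y\mapsto\widetilde p\in H^t(\Omega)$ be a measurable predictor that either
\begin{itemize}
\item[(a)] takes values in an affine space of dimension at most $m$, or
\item[(b)] depends only on $m$ linear functionals of $\log\kappa$, or only on $m$ coordinates of $y$.
\end{itemize}
Then $(\E\|p-\widetilde p\|_{H^t}^2)^{1/2}\ge c\,m^{-(s+1-t)/d}$, with $c>0$ independent of $m$ and $\widetilde p$.
\end{theorem}

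\begin{proof}
We show that $2m$ coordinates of one scale can be recovered stably from the pressure, and then compare volumes.

\emph{Localization.} By interior Schauder estimates~\cite[Section~8.11]{GT}, the pressure for $y=0$ is of class $C^1$ in $\Omega$. Choose $x_0\in\Omega$ where its gradient $\mathbf b$ is nonzero, and a ball $B_0\Subset\Omega$ centered at $x_0$. For $0<\eps_1\le1$, the event
\[
\mathcal A:=\{|y_\ell|\le\eps_1h_\ell^{-s/2}\text{ for all }\ell\}
\]
has positive probability. On $\mathcal A$, a fixed H\"older norm of $a-a_0$ is at most $C\eps_1$, as in the proof of Lemma~\ref{lem:radius}. Hence $\kappa^{\pm1}$, $\|\nabla p\|$, and $\|\nabla p\|_{L^\infty(B_0)}$ are bounded independently of $\eps_1$. Given $\eps_2\in(0,1)$, the same estimates allow us to choose $\eps_1$ and a ball $B\subset\frac12B_0$ centered at $x_0$ such that
\begin{equation}\label{eq:frozen}
|\nabla p-\mathbf b|+|\kappa/\kappa(x_0)-1|\le\eps_2\qquad\text{on $B$, for all }y\in\mathcal A .
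\end{equation}

\emph{Test functions.} Let $\chi\ge0$ be smooth, with integral one and support in a small ball about the origin. Put $\varphi(x):=\int_0^{L_0}\chi(x-\theta\mathbf b)\,d\theta$, so that $\mathbf b\cdot\nabla\varphi=\chi-\chi(\cdot-L_0\mathbf b)$.

For any fixed $L$, nondegeneracy provides a dyadic $h\simeq m^{-1/d}$, below any prescribed threshold, and a set $\mathcal J$ of $2m$ indices of scale $h$ with the following properties. Their centers lie in $\frac12B$ and are $Lh$-separated, and $|\psi_\ell(x_\ell)|\ge h^s/A$. For $\ell,\ell'\in\mathcal J$, set
\[
\varphi_\ell(x):=h\,\varphi\big((x-x_\ell)/h\big),\qquad \mathsf A_{\ell\ell'}:=h^{-s-d}(\psi_{\ell'},\mathbf b\cdot\nabla\varphi_\ell).
\]
By the gradient and decay bounds of Assumption~\ref{ass:field}, $|\mathsf A_{\ell\ell}|\ge1/(2A)$ if the support of $\chi$ is small and $L_0$ is large. Fix $\chi$ and $L_0$ accordingly. For large $L$, the absolute off-diagonal row and column sums of $\mathsf A$ are $O(L^{-d-2})$. We fix $L$ so that $|\mathsf A\mathbf c|\ge|\mathbf c|/(4A)$ and the $\varphi_\ell$ have disjoint supports. For small $h$, these supports lie in $B$. The linear map
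\[
\Psi(v):=h^{-s-d}\big((v,\Delta\varphi_\ell)\big)_{\ell\in\mathcal J}
\]
then satisfies
\begin{equation}\label{eq:Psi}
|\Psi(v)|\le Ch^{-s-1-d/2}\|v\|,\qquad |\Psi(v)|\le Ch^{-s-d/2}\|\nabla v\| .
\end{equation}

\emph{Stable recovery.} Let $y,y'\in\mathcal A$ agree outside $\mathcal J$, with $\mathcal J$-coordinates $Y$ and $Y'$. Put $\mathbf c:=Y-Y'$, $g:=\sum_{\ell\in\mathcal J}c_\ell\psi_\ell$, and $v:=p(y)-p(y')$. Assumption~\ref{ass:field} gives
\[
\|g\|_{L^\infty}\le Ch^{s/2},\qquad \|g\|+\|g\|_{L^\infty(\Omega\setminus B_0)}\le Ch^{s+d/2}|\mathbf c| .
\]
With $\kappa=\kappa(y)$, subtraction of the weak forms yields
\[
(\kappa\nabla v,\nabla\phi)=-\big(\kappa(1-e^{-g})\nabla p(y'),\nabla\phi\big)\qquad\text{for all }\phi\in H^1_D .
\]
Taking $\phi=v$ gives $\|\nabla v\|\le Ch^{s+d/2}|\mathbf c|$, and hence $|\Psi(v)|\le C|\mathbf c|$. Taking $\phi=\varphi_\ell$, dividing by $\kappa(x_0)$, and using~\eqref{eq:frozen} gives
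\[
(\nabla v+g\mathbf b,\nabla\varphi_\ell)=(\mathbf r,\nabla\varphi_\ell),\qquad|\mathbf r|\le C(\eps_2+h^{s/2})(|\nabla v|+|g|)\ \text{ on }B .
\]
Therefore $|\Psi(v)-\mathsf A\mathbf c|\le C(\eps_2+h^{s/2})|\mathbf c|$, with $C$ independent of $\eps_2$. For small $\eps_2$ and $h$, we conclude that
\begin{equation}\label{eq:bilip}
c\,|Y-Y'|\le|\Psi(p(y))-\Psi(p(y'))|\le C|Y-Y'| .
\end{equation}

\emph{Volume comparison.} Condition on $\mathcal A$ and on the coordinates outside $\mathcal J$. We may assume $\eps_1h^{-s/2}\ge1$. Then $Y\in\R^{2m}$ has a density bounded by one, and $|Y|^2\le8m$ with probability at least $3/4$. For $0<\delta<1$, let
\[
\mathcal Y:=\{Y:\ |Y|^2\le8m,\ |\Psi(p)-\Psi(\widetilde p)|\le\delta\sqrt m\}.
\]
Recall that a ball of radius $\delta\sqrt k$ in $\R^k$ has volume at most $(5\delta)^k$.

In case (a), by~\eqref{eq:bilip}, the points $\Psi(\widetilde p)$ with $Y\in\mathcal Y$ lie in a ball of radius $C\sqrt m$ in an affine space of dimension at most $m$. This ball is covered by $(C/\delta)^m$ balls of radius $\delta\sqrt m$. Again by~\eqref{eq:bilip}, each of them corresponds to a subset of $\mathcal Y$ of diameter at most $C\delta\sqrt m$. Hence $|\mathcal Y|\le(C/\delta)^m(C\delta)^{2m}$.

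In case (b), $\widetilde p$ is constant along the translates of an $m$-dimensional subspace of $\R^{2m}$. By~\eqref{eq:bilip}, each translate meets $\mathcal Y$ in a set of diameter at most $C\delta\sqrt m$. The projection of $\mathcal Y$ onto the orthogonal complement has volume at most $C^m$.

In both cases $|\mathcal Y|\le(C\delta)^m\le1/4$ for a small fixed $\delta$. Thus $|\Psi(p-\widetilde p)|>\delta\sqrt m$ with probability at least $\mathbb P(\mathcal A)/2$. On this event, \eqref{eq:Psi} gives
\[
\|p-\widetilde p\|_{H^t}\ge c\sqrt m\,h^{s+1-t+d/2}\ge c\,m^{-(s+1-t)/d}.\qedhere
\]
\end{proof}

Case (a) applies to every DeepONet with $m$ trunk functions, or with $m$ branch features and a linear readout. It also applies to every method whose predictions lie in the span of $m$ training pressures, including~\eqref{eq:ls}. Case (b) includes point sensors and principal components. Together with Theorems~\ref{thm:rate} and~\ref{thm:ls}, this identifies $(s+1)/d$ as the supremum of the attainable $L^2$ exponents in each of these resources, for all fields of Example~\ref{ex:matern} and all data with a nonconstant pressure.

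\section{Conclusion}

For lognormal Darcy flow on the square and the cube, the permeability enjoys in mean square the same gain of one order that the source obtains from a negative norm. Under Assumption~\ref{ass:field}, fixed features and a single linear solve realize this gain for every smoothness and every variance, with exactly conservative fluxes. In nondegenerate cases the resulting exponent is optimal for linear encoders and linear output spaces.

The upper bounds lose an arbitrarily small amount in the exponent. Their constants grow with the variance, and we have not tested them numerically. The training inputs come from a reweighted law, and we prove nothing about unweighted Gaussian samples. The lower bound on the number of samples concerns only predictions in the span of the training solutions. Finally, Lemma~\ref{lem:radius} uses both $d\le3$ and the smooth reflection of the field, so higher dimensions and general domains remain open.

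\appendix
\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

A weight $V$ on $\R^d$ has $A_1$ constant at most $K$ if its average over every cube is at most $K$ times its essential infimum there. Sums of such weights, and their powers with exponents in $(0,1]$, obey the same bound. For $0<\alpha<d$, the weights $(h+|x-x'|)^{-\alpha}$ have an $A_1$ constant that depends only on $d$ and $\alpha$.

We use the weighted multiplier theorem~\cite{KW}. If a symbol satisfies $|D^j\mathfrak m(\xi)|\le K|\xi|^{-j}$ for $0\le j\le d+2$, then its Fourier multiplier is bounded on $L^2(V\,dx)$, with a norm that depends only on $d$, $K$, and the $A_1$ constant of $V$.

The following local estimate is uniform in the slope of the affine function.

\begin{lemma}[Local estimate]\label{lem:local}
Let $Q=(-1,1)^d$, $\tau>1$, and $K\ge1$. There are $\eps_0>0$ and $C$, depending only on $d$, $\tau$, and $K$, with the following property. Let $V$ be a bounded weight with $A_1$ constant at most $K$, such that $V\ge1/K$ on $2Q$ and $\|V\|_{L^{\tau d/2}(2Q)}\le K$. Let $a$ differ by at most $\eps_0$ from an affine function on $2Q$. If $v\in H^1(2Q)$ and $\mathbf g\in L^2(2Q)^d$ satisfy $\nabla\cdot(e^a(\nabla v-\mathbf g))=0$ in $2Q$, then
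\[
\int_Qe^a|\nabla v|^2V\,dx\le C\int_{2Q}e^a\big(|\mathbf g|^2V+|\nabla v|^2\big)\,dx .
\]
\end{lemma}

\begin{proof}
After subtracting a constant, write $a=\mathbf b\cdot x+\tilde a$ with $|\tilde a|\le\eps_0\le1$. Let $\bar v$ be the mean of $v$ with respect to $e^{\mathbf b\cdot x}dx$ on $2Q$, and put
\[
w:=e^{\mathbf b\cdot x/2}(v-\bar v),\qquad\tilde{\mathbf g}:=e^{\mathbf b\cdot x/2}\mathbf g,\qquad\nabla_b:=\nabla-\mathbf b/2 .
\]
Then $\nabla_bw=e^{\mathbf b\cdot x/2}\nabla v$. The field $\mathbf J:=e^{\tilde a}(\nabla_bw-\tilde{\mathbf g})$ satisfies $\nabla_b^*\mathbf J=0$ in $2Q$, where $\nabla_b^*$ is the formal adjoint, and $\nabla_b^*\nabla_b=-\Delta+|\mathbf b|^2/4$. In this proof, $\|\cdot\|$ and $\|\cdot\|_V$ denote the norms of $L^2(2Q)$ and $L^2(2Q;V\,dx)$.

On an interval of length four, the nonzero Neumann eigenvalues of $\phi\mapsto-e^{-bx}(e^{bx}\phi')'$ are $b^2/4+(j\pi/4)^2$ with $j\ge1$. By tensorization, $\|w\|\le(4/\pi)\|\nabla_bw\|$ for every $\mathbf b$.

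Choose $\chi\in C_c^\infty(2Q)$ with $\chi=1$ on $Q$, and let $u:=\chi w$. Set
\[
\mathbf F:=\nabla_bu-\chi\mathbf J=(1-e^{\tilde a})\nabla_bu+e^{\tilde a}(w\nabla\chi+\chi\tilde{\mathbf g}).
\]
Since $\nabla_b^*(\chi\mathbf J)=-\nabla\chi\cdot\mathbf J$, we have $(1+\nabla_b^*\nabla_b)u=\nabla_b^*\mathbf F+u-\nabla\chi\cdot\mathbf J$ on $\R^d$. With $\mathcal K:=(1+\nabla_b^*\nabla_b)^{-1}$, this gives
\begin{equation}\label{eq:param}
\nabla_bu=\nabla_b\mathcal K\nabla_b^*\mathbf F+\nabla_b\mathcal K(u-\nabla\chi\cdot\mathbf J).
\end{equation}
Let $\zeta:=i\xi-\mathbf b/2$. The first operator in~\eqref{eq:param} has the symbol $\zeta\bar\zeta^\top/(1+|\zeta|^2)$, whose derivatives of order $j$ in $\xi$ are bounded by $C_j(1+|\zeta|)^{-j}\le C_j|\xi|^{-j}$. It is therefore bounded on $L^2(V\,dx)$ uniformly in $\mathbf b$. The second operator has the symbol $\zeta/(1+|\zeta|^2)$ and maps $L^2(\R^d)$ to $H^1(\R^d)^d$ with norm at most one.

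Since $\tau d/2>d/2$, the H\"older and Sobolev inequalities give $\|\phi\|_V\le C\|\phi\|_{H^1(2Q)}$. For $\phi$ with compact support in $2Q$, we also have $\|\nabla\phi\|\le\|\nabla_b\phi\|$. Applied to the components of $w\nabla\chi$, these two bounds yield
\[
\|w\nabla\chi\|_V\le C\big(\|w\|+\|\nabla_bw\|\big)\le C\|\nabla_bw\| .
\]
Using $\|\tilde{\mathbf g}\|\le C\|\tilde{\mathbf g}\|_V$, we obtain from~\eqref{eq:param}
\[
\|\nabla_bu\|_V\le C\eps_0\|\nabla_bu\|_V+C\|\tilde{\mathbf g}\|_V+C\|\nabla_bw\| .
\]
The left side is finite because $V$ is bounded. For small $\eps_0$, the first term on the right can be absorbed. Since $\nabla_bu=e^{\mathbf b\cdot x/2}\nabla v$ on $Q$, the estimate follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
The operator $\mathcal T$ is an orthogonal projection in $L^2(\kappa\,dx)^d$, and $\Theta_S$ is constant in space. By duality, it suffices to prove
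\begin{equation}\label{eq:dual}
\int_\Omega\kappa|\nabla v|^2Z_S^{2/d}\,dx\le C_0^2\int_\Omega\kappa|\mathbf g|^2Z_S^{2/d}\,dx,\qquad\nabla v=\mathcal T\mathbf g .
\end{equation}
Extend $\kappa$, $R$, $W_S$, $\overline W_S$, and $Z_S$ evenly to $(-1,2)^d$. Extend $v$ oddly across Dirichlet faces and evenly across Neumann faces, and extend $\mathbf g$ with the same symmetries as $\nabla v$. Then $\nabla\cdot(\kappa(\nabla v-\mathbf g))=0$ in $(-1,2)^d$.

Take a maximal family of points $z_i\in\overline\Omega$ for which the cubes $z_i+\frac14R_iQ$, with $R_i:=R(z_i)$, are disjoint. Since $R$ is $\frac1{100}$-Lipschitz, the cubes $Q_i:=z_i+R_iQ$ cover $\overline\Omega$, and the doubled cubes $2Q_i$ have bounded overlap.

On $2Q_i$, the functions $R$ and $\overline W_S$ are comparable to their values at $z_i$. Hence $Z_S$ is comparable there to
\[
\widetilde Z(x):=\frac1{\overline W_S(z_i)}\Big(R_i^{-\alpha}+\sum_{m\in S}\sum_{x'}(h_m+|x-x'|)^{-\alpha}\Big),
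\]
where $x'$ runs over the $3^d$ mirror images of $x_m$ in $[-1,2]^d$, including $x_m$ itself. The weight $\widetilde Z$ is bounded, and its $A_1$ constant on $\R^d$ depends only on $d$ and $\alpha$. Since $\alpha\tau<d$ and $|z_i-x'|\ge|z_i-x_m|$,
\[
\Big(\frac1{|2Q_i|}\int_{2Q_i}(h_m+|x-x'|)^{-\alpha\tau}\,dx\Big)^{1/\tau}\le C\big(R_i+\delta_m(z_i)\big)^{-\alpha}.
\]
By Minkowski's inequality and the definition of $\overline W_S$, the average of $\widetilde Z^\tau$ over $2Q_i$ is at most $C$. Also $\widetilde Z\ge c$ on $2Q_i$, because $Z_S\ge1$.

After rescaling, $V=\widetilde Z^{2/d}$ thus satisfies the hypotheses of Lemma~\ref{lem:local}, with $K$ depending only on $d$, $\alpha$, and $\tau$. In particular, $K$ does not depend on $c_0$. This determines $\eps_0$, and Lemma~\ref{lem:radius}(a) then determines $c_0$. Summing the local estimates over $i$, we find
\[
\int_\Omega\kappa|\nabla v|^2Z_S^{2/d}\,dx\le C\int_\Omega\kappa|\mathbf g|^2Z_S^{2/d}\,dx+C\int_\Omega\kappa|\nabla v|^2\,dx .
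\]
The last integral is at most $\int_\Omega\kappa|\mathbf g|^2\,dx$, and $Z_S\ge1$. This proves~\eqref{eq:dual}.
\end{proof}

\end{document}
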